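# A partitioned variable metric method below the square-root bound for convex and weakly convex partially separable functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a sum of $m$ nonsmooth element functions, each depending on at most $r$ variables, with $r$ fixed. Work is measured in sweeps, where a sweep evaluates every element at most once. For convex elements on a box, we give a deterministic partitioned variable metric method that reaches accuracy $\varepsilon$ in $O(m^{\mu}\log(2+m\Omega/\varepsilon))$ sweeps. Here $\mu=1/2-1/(24r+26)$ and $\Omega$ bounds the oscillation of each element. The best earlier exponent of $m$ known to us at this dependence on $\varepsilon$ is the interior point exponent $1/2$. We then combine the method with randomized null steps. For locally Lipschitz elements whose gradients are available almost everywhere, every cluster point is almost surely Clarke stationary. For weakly convex elements with known bounds and an objective bounded below, a point close to an $\varepsilon$-stationary point is found in $\tilde O(m^{\mu}\varepsilon^{-2})$ expected sweeps.

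**Key words:** *nonsmooth optimization, partially separable problems, variable metric methods, interior point methods, global convergence, evaluation complexity*

**Mathematics Subject Classification:** *65K05, 90C25, 90C60*

## 1 Introduction

Large problems of $l_1$ fitting and of total variation regularization lead to objective functions of the form

$$F(x)=\sum_{i=1}^m f_i(x_i),\qquad x_i=Z_i^Tx,\quad x\in R^n. \tag{1}$$

The matrix $Z_i$ selects the $n_i\le r$ variables on which the nonsmooth element $f_i$ depends, and every variable occurs in some element. Typically $r$ is small and $m$ is comparable with $n$. Partitioned variable metric methods, introduced for smooth problems by Griewank and Toint [7], keep one small matrix per element and assemble these matrices into a sparse linear system.

Lukšan and Vlček [12] extended this approach to locally Lipschitz elements. Their main theorem states that every cluster point of their method is stationary, provided that the iterates are bounded and the metric is regularized. The argument treats a sum of element subgradients as a subgradient of $F$. It also needs the line search of [17] to terminate, which is established there under a semismoothness condition. The theorem gives no bound on the number of evaluations.

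We count evaluations in *sweeps*. A sweep evaluates each element at most once, each at a point of its own, and all the points are chosen before any answer is known. An evaluation of $F$ is a sweep. Conversely, if each variable occurs in at most $D$ elements, a sweep can be performed by $rD$ evaluations of all elements at common points, which is the access used in [12]. Throughout, $r$ is fixed, the constants in $O(\cdot)$ may depend on it, and $\tilde O(\cdot)$ also hides logarithmic factors.

For general Lipschitz functions, finite bounds for Goldstein stationarity were obtained in [18] and [4], and a matching lower bound in [9]. For weakly convex functions, subgradient methods need $O(\varepsilon^{-4})$ evaluations [3], and the cutting plane method of [4] needs $\tilde O(n\varepsilon^{-2})$. These results do not use the structure (1).

For convex problems at high accuracy, cutting plane methods [16] need $\tilde O(n)$ sweeps. Dong, Jiang, Lee, Padmanabhan and Ye [5] exploit (1) and need $O(m\log(m/\varepsilon))$ element evaluations, made one after another. Interior point methods with the universal barrier [15], [11] need $\tilde O(\sqrt m)$ sweeps, since their robust versions [2], [10] tolerate barrier derivatives estimated from evaluations; see [6, Appendix A.8] and [5, Section 1.2]. Inside a proximal point loop, this gives $\tilde O(\sqrt m\,\varepsilon^{-2})$ sweeps for weakly convex elements. For $m=O(n)$, these are the best bounds known to us with this dependence on $\varepsilon$.

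We lower the exponent $1/2$ to

$$\mu=\frac12-\frac1{24r+26}.$$

Theorem 1 proves this for convex elements. Theorem 2 gives a single method with two properties. Almost surely it has the conclusion of the theorem of [12], without semismoothness or a sum rule, if element gradients are available almost everywhere. On weakly convex elements with known bounds, it needs $\tilde O(m^\mu\varepsilon^{-2})$ expected sweeps. This class contains the sums of absolute values of smooth functions that motivate [12]. Both theorems concern new algorithms, not the algorithm of [12].

The saving has the following source. A path-following method needs about $\sqrt m$ iterations to halve the error, but most elements move very little during that time. We therefore explore a neighborhood of the current point for all elements in advance and in parallel. We also use a barrier whose weight grows with the distance from that point. An element that leaves its explored neighborhood is then heavy, moves slowly, and seldom asks for an evaluation. The number of iterations nevertheless remains $O(\sqrt m)$.

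Several ingredients are borrowed. Slowing down troublesome constraints by larger weights is an idea of Mądry [13] for flow problems. Lazy updating goes back to Karmarkar [8], and blockwise control of the centering error to [2], [10]. The randomized null steps come from [18], [4], and we claim no novelty for them. The new part is the barrier (4), its combination with advance exploration, and the resulting bounds.

Section 2 describes the algorithms and Section 3 proves the theorems. Section 4 discusses implementation, and Section 5 compares the evaluation counts.

## 2 Description of the method

We first describe a method for minimizing

$$P(x)=\sum_{i=1}^m h_i(x_i)$$

over a box $X$ with nonempty interior and center $x^0$. The functions $h_i$ are convex on the boxes $X_i=Z_i^TX$, and $\Omega>0$ bounds their oscillations. Put $\nu=r+1$ and

$$K_i=\{(y,t):\ y\in X_i,\ h_i(y)\le t\le h_i(x_i^0)+3\Omega\}.$$

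Membership in $K_i$ is decided by one evaluation of $h_i$. For $\xi=(x,t)\in R^{n+m}$, write $\xi_i=Y_i^T\xi=(x_i,t_i)$ and $c^T\xi=\sum_i t_i$. We call $\xi$ *feasible* if $\xi_i\in K_i$ for all $i$. The minimum of $c^T\xi$ over feasible points equals $\min_XP$.

When one element is discussed, its index is omitted. The universal barrier of $K$ is

$$\varphi(\xi)=\log\operatorname{vol}\,(K-\xi)^\circ,$$

where $^\circ$ denotes the polar set. We write $\|h\|_A=(h^TAh)^{1/2}$ and $\|h\|_\xi=\|h\|_{\nabla^2\varphi(\xi)}$. The norm dual to $\|\cdot\|_\xi$ is $\|\cdot\|_\xi^*$.

Let $\tau>0$ be a small constant and $\eta=\tau^2$. A *chart* at $z\in\operatorname{int}K$ is a triple $(\hat\varphi,\hat g,\hat H)$ such that

$$|\hat\varphi-\varphi(z)|\le\eta,\qquad \|\hat g-\nabla\varphi(z)\|_z^*\le\eta,\qquad (1-\eta)\nabla^2\varphi(z)\preceq\hat H\preceq(1+\eta)\nabla^2\varphi(z). \tag{2}$$

The *distance* of $\xi$ from this chart is $\|\xi-z\|_{\hat H}$. The chart *covers* $\xi$ if this distance is less than $\eta$. Lemma 2 shows that a chart costs $O(1)$ evaluations.

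The method works in phases. A phase starts at a point $\bar\xi$, where each element has a chart $(\hat\varphi_0,\hat g_0,\hat H_0)$. For each element we define

$$\vartheta(z)=\exp\frac{\varphi(z)-\hat\varphi_0}{\nu},\qquad \ell(z)=1-\frac{\hat g_0^T(z-\bar\xi)}{4\nu}, \tag{3}$$

and we define the barrier $\psi$ and the weight $w$ by

$$\psi=\vartheta^{2/5}-\vartheta^{-1/15}\ell^{1/3},\qquad w=\vartheta^{2/5}+\vartheta^{-1/15}\ell^{1/3}. \tag{4}$$

The gradient and the Hessian of $\psi$ at $\xi$ are explicit expressions in $\varphi(\xi)$, $\nabla\varphi(\xi)$, $\nabla^2\varphi(\xi)$ and the known function $\ell$. Substituting the data of a chart that covers $\xi$ gives estimates of them, which we denote by $p$ and $B$.

The amount of exploration is controlled by a parameter $\Gamma\ge2$. A chart at $z$ is *active* if

$$\exp\big((\hat\varphi-\hat\varphi_0)/\nu\big)\le2\Gamma^{5/2}\quad\text{and}\quad \ell(z)\le2\Gamma^{7/2}.$$

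Each element stores all charts computed in the current phase. One of them is marked as its *anchor*.

**Algorithm 1**

**Data:** The box $X$, the functions $h_i$, the bound $\Omega$, an accuracy $\varepsilon>0$, a parameter $\Gamma\ge2$, and constants $\tau$, $M_0$ depending only on $r$.

**Step 0: Initiation.** Set $\xi=(x^0,t^0)$, where $t_i^0=h_i(x_i^0)+2\Omega$. Set $\beta=1/\Omega$.

**Step 1: Stopping criterion.** If $\beta\ge M_0m/\varepsilon$, return the $x$-part of $\xi$. Otherwise double $\beta$, set $\bar\xi=\xi$, and start a new phase.

**Step 2: Exploration.** Do the following for all elements in parallel. Compute a chart at $\bar\xi_i$, make it the anchor, and define $\psi_i$ by (3), (4). As long as some uncovered point has distance at most $\eta$ from an active chart, compute a chart at such a point.

**Step 3: Phase initiation.** Set $\lambda_i=\lambda_i^0=p_i$, using the anchors. Set $b_i=0$, $\theta=0$ and $v=\beta c+\sum_iY_i\lambda_i^0$.

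**Step 4: Refresh.** If some $\xi_i$ is uncovered, compute a new anchor at $\xi_j$ for every $j$ such that $\xi_j$ has distance at least $\eta/2$ from its anchor. In either case, obtain all $p_i$, $B_i$ from covering charts.

**Step 5: Correction.** Set

$$u_i=\min\Big(1,\frac{b_i}{\|p_i-\lambda_i\|_{B_i^{-1}}}\Big)(p_i-\lambda_i),$$

with $u_i=0$ if $p_i=\lambda_i$.

**Step 6: Direction determination.** Assemble $B=\sum_iY_iB_iY_i^T$. Set $\alpha=\min(1-\theta,\tau/\|v\|_{B^{-1}})$, where $\tau/0=\infty$. Solve

$$Bd=-\alpha v-\sum_iY_iu_i .$$

**Step 7: Update.** With $d_i=Y_i^Td$ and $s_i=\|d_i\|_{B_i}$, set

$$\xi:=\xi+d,\qquad\lambda_i:=\lambda_i+u_i+B_id_i,\qquad b_i:=s_i/3,\qquad\theta:=\theta+\alpha.$$

Go to Step 4 if $\theta<1$, and to Step 1 otherwise.

We now return to (1). Let $q_j$ be the number of elements containing the $j$-th variable. Let $Q_i$ be the diagonal matrix with entries $1/q_j$ for the variables of $f_i$, so that $\sum_iZ_iQ_iZ_i^T=I$. For a point $x$ and parameters $\sigma,\Delta>0$, put

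$$X(x)=x+[-\Delta,\Delta]^n,\qquad h_i(y)=f_i(y)+\frac\sigma2\|y-x_i\|_{Q_i}^2. \tag{5}$$

The corresponding objective is $P(y)=F(y)+\frac\sigma2\|y-x\|^2$.

The next algorithm calls Algorithm 1 without knowing whether these $h_i$ are convex. If an operation becomes undefined, or a count exceeds its bound in Theorem 1, the call is abandoned and returns the center of the box.

**Algorithm 2**

**Data:** A starting point $x^1$ and parameters $\sigma,\Delta,\Omega>0$.

**Step 0: Initiation.** Set $\delta=\Delta/2$ and $k=1$.

**Step 1: Null steps.** Draw an integer $J\ge1$ with probability $2^{-J}$. Set $\varrho=\Delta/J$ and $x=x^k$. Let $g$ be the gradient of $F$ at a uniformly random point of the ball with center $x$ and radius $\varrho$. Repeat the following at most $J$ times, while $g\ne0$.

- Set $d=-\varrho g/\|g\|$. If $F(x+d)\le F(x)-\varrho/J$, replace $x$ by $x+d$ and go to Step 2.
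- Otherwise draw, independently, $t$ uniformly from $[0,1]$ and $\omega$ uniformly from the ball with center $0$ and radius $\varrho/J$. Replace $g$ by the shortest vector of the segment joining $g$ and $\nabla F(x+\omega+td)$. This is a null step.

**Step 2: Proximal step.** Apply Algorithm 1 to (5), with accuracy $\sigma\delta^2/4$ and $\Gamma=2m^{1/(12\nu+1)}$. Let $y$ be the result.

**Step 3: Acceptance.** If $F(y)\le F(x)-\sigma\delta^2/4$, set $x^{k+1}=y$. Otherwise set $x^{k+1}=x$ and halve $\delta$. Increase $k$ by one and go to Step 1.

## 3 Properties of the method

We begin with Algorithm 1. The letter $C$ denotes positive constants that depend only on $r$, and in particular not on $\tau$. We take $\tau$ small enough for finitely many inequalities involving such constants, so that $\tau$ also depends only on $r$. Constants in $O(\cdot)$ may depend on $\tau$.

**Assumption 1** Each $h_i$ is convex and continuous on $X_i$, and $\max_{X_i}h_i-\min_{X_i}h_i\le\Omega$.

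**Remark 1** Each $K_i$ is then a convex body of dimension at most $\nu$, and $\varphi$ is a $\nu$-self-concordant barrier [11, Theorem 2]. Thus, for $\xi\in\operatorname{int}K$,

$$|D^3\varphi(\xi)[h,h,h]|\le2\|h\|_\xi^3,\qquad\|\nabla\varphi(\xi)\|_\xi^*\le\sqrt\nu.$$

We use the following standard consequences [14, Chapter 4], where $\rho=\|z-\xi\|_\xi$.

- If $\rho\le1$, then $z\in K$. If $\rho<1$, then $z\in\operatorname{int}K$ and $(1-\rho)\|h\|_\xi\le\|h\|_z\le\|h\|_\xi/(1-\rho)$.
- If $z\in\operatorname{int}K$, then $(\nabla\varphi(z)-\nabla\varphi(\xi))^T(z-\xi)\ge\rho^2/(1+\rho)$.
- If $z\in K$, then $\nabla\varphi(\xi)^T(z-\xi)\le\nu$, and $\varphi(\xi+t(z-\xi))\le\varphi(\xi)-\nu\log(1-t)$ for $0\le t<1$.

**Lemma 1** *Let $\xi\in\operatorname{int}K$, $z\in K$ and $\rho=\|z-\xi\|_\xi$. Then*

$$\nabla\varphi(\xi)^T(z-\xi)\le2\nu-\rho/2. \tag{6}$$

*If $z\in\operatorname{int}K$, then also*

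$$\varphi(\xi)-\varphi(z)\le\nu\log(1+\rho). \tag{7}$$

*Proof.* For $\rho<2$, inequality (6) follows from the bound $\nu$ in Remark 1. For $\rho\ge2$, put $y=\xi+(z-\xi)/\rho$. Remark 1 gives

$$\nabla\varphi(\xi)^T(z-\xi)+\frac\rho2\le\nabla\varphi(y)^T(z-\xi)=\frac{\nabla\varphi(y)^T(z-y)}{1-1/\rho}\le2\nu.$$

To prove (7), let $\rho>0$. The point $\xi'=\xi-(z-\xi)/\rho$ lies in $K$, and $\xi=z+t(\xi'-z)$ with $t=\rho/(1+\rho)$. The last inequality of Remark 1 applies. □

**Lemma 2** *Let $z\in\operatorname{int}K$, and let a matrix $H$ with $C^{-1}H\preceq\nabla^2\varphi(z)\preceq CH$ be given. Then a chart at $z$ can be computed from $O(1)$ evaluations. Moreover,*

$$C^{-1}e^{\varphi(z)}\le(\det\nabla^2\varphi(z))^{1/2}\le Ce^{\varphi(z)}. \tag{8}$$

*Proof.* Choose affine coordinates in which $z=0$ and $H=I$, and let $n'=\dim K$. Let $a$ and $\Sigma$ be the mean and the covariance of the uniform distribution on $K^\circ$. Differentiating the identity $e^{\varphi(\xi)}=\int_{K^\circ}(1-y^T\xi)^{-n'-1}dy$ gives the known formulas [15], [11]

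$$\nabla\varphi(0)=(n'+1)a,\qquad\nabla^2\varphi(0)=(n'+1)\big((n'+2)\Sigma+aa^T\big). \tag{9}$$

The body $K$ contains a ball of radius $1/C$ about $0$, so $K^\circ$ lies in a ball of radius $C$. By (9), the second moment of $K^\circ$ in every direction is at least $1/C$. Since $0\in K^\circ$, all its widths are at least $1/C$. John's theorem shows that $K^\circ$ contains a ball of radius $1/C$. Hence $C^{-1}\le\operatorname{vol}K^\circ\le C$. This proves (8), since its three terms transform in the same way under a change of coordinates.

The support function of $K^\circ$ at a unit vector $u$ is $\inf\{s>0:u/s\in K\}$, which is at most $C$. By testing $s=\zeta,2\zeta,\dots$, we find an upper estimate of it with error at most $\zeta$. Do this for every $u$ in a $\zeta$-net of the unit sphere. Intersect the resulting halfspaces with a fixed cube containing $K^\circ$.

The polytope obtained contains $K^\circ$ and lies within distance $C\zeta$ of it. Its volume, mean and covariance therefore differ from those of $K^\circ$ by at most $C\zeta$. For $\zeta=\eta/C$ with $C$ large enough, formulas (9) yield (2). The number of tests depends only on $r$ and $\eta$. □

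For interior points $\xi$, $z$ of $K$, put $S(\xi,z)=\|z-\xi\|_\xi+\|\xi-z\|_z$.

**Lemma 3** *For $z\in K$,*

$$\frac12+\frac{\|z-\bar\xi\|_{\bar\xi}}{16\nu}\le\ell(z)\le1+C\|z-\bar\xi\|_{\bar\xi}. \tag{10}$$

*For $\xi\in\operatorname{int}K$, the following statements hold.*

*(a) $w(\xi)\ge1/2$ and $w(\bar\xi)\le3$. For interior $z$, we have $w(\xi)\le w(z)(1+S(\xi,z))^{2/5}$.*

*(b) At $\xi$ we have $C^{-1}w\nabla^2\varphi\preceq\nabla^2\psi\preceq Cw\nabla^2\varphi$, $\ \|\nabla\psi\|_\xi^*\le Cw$, and $|D^3\psi[h,h,h]|\le Cw\|h\|_\xi^3$.*

*(c) For $z\in K$, we have $\nabla\psi(\xi)^T(z-\xi)\le w(\xi)\big(1-\|z-\xi\|_\xi/(30\nu)\big)$.*

*Proof.* Inequalities (10) follow from (2), (6) and Remark 1, since $\eta\le1/4$. The affine function $\ell$ is positive on $K$, and $K$ contains the local unit ball at $\xi$. Therefore

$$\|\nabla\ell\|_\xi^*\le\ell(\xi). \tag{11}$$

(a) If $\vartheta\ge1$, the first term of $w$ is at least $1$. Otherwise the second is at least $2^{-1/3}$. The bound at $\bar\xi$ follows from (2). Write $S=S(\xi,z)$. By (7), both $\vartheta(\xi)/\vartheta(z)$ and its reciprocal are at most $1+S$. By (11) at $z$, we have $\ell(\xi)/\ell(z)\le1+S$. It remains to note that $1/15+1/3=2/5$.

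(b) Write $\psi=e^{\chi_1}-e^{-\chi_2}$, where

$$\chi_1=\tfrac25\log\vartheta,\qquad\chi_2=\tfrac1{15}\log\vartheta-\tfrac13\log\ell.$$

By Remark 1 and (11), the first three derivatives of $\chi_1$ and $\chi_2$ are bounded by $C$ in the local norm. This gives the upper bounds. Furthermore,

$$\nabla^2\psi=e^{\chi_1}(\nabla^2\chi_1+\nabla\chi_1\nabla\chi_1^T)+e^{-\chi_2}(\nabla^2\chi_2-\nabla\chi_2\nabla\chi_2^T).$$

For a direction $h$, put $a=\|h\|_\xi/\sqrt\nu$ and $b=|h^T\nabla\ell|/\ell$. Then $h^T\nabla^2\chi_1h=2a^2/5$ and $h^T\nabla^2\chi_2h=a^2/15+b^2/3$. The Cauchy–Schwarz inequality gives

$$(h^T\nabla\chi_2)^2\le\Big(\frac a{15}+\frac b3\Big)^2\le\frac25\Big(\frac{a^2}{15}+\frac{b^2}3\Big).$$

Thus $h^T\nabla^2\psi\,h\ge wa^2/25$.

(c) Let $\rho=\|z-\xi\|_\xi$. By (6) and $\ell(z)>0$,

$$\nabla\chi_1^T(z-\xi)\le\frac45-\frac\rho{5\nu},\qquad\nabla\chi_2^T(z-\xi)\le\frac2{15}+\frac13-\frac\rho{30\nu}.$$

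The claim follows from $\nabla\psi=e^{\chi_1}\nabla\chi_1+e^{-\chi_2}\nabla\chi_2$. □

**Remark 2** Let $\rho=\|z-\xi\|_\xi\le1/2$. By Remark 1, (11) and Lemma 3(b), the local norms and the values of $\vartheta$, $\ell$, $w$, $\nabla^2\psi$ at $z$ and $\xi$ agree within a factor $1+C\rho$. Also, a chart covering $\xi$ satisfies (2) at $\xi$ with $C\eta$ in place of $\eta$.

Put $|e|_\xi=\|e\|_{\nabla^2\psi(\xi)^{-1}}$. By Lemma 3(b), this norm agrees with $\|e\|_\xi^*/\sqrt{w(\xi)}$ within a factor $C$. Consequently, the estimates used in Algorithm 1 satisfy

$$|p-\nabla\psi(\xi)|_\xi\le C\eta\sqrt{w(\xi)},\qquad(1-C\eta)\nabla^2\psi(\xi)\preceq B\preceq(1+C\eta)\nabla^2\psi(\xi). \tag{12}$$

The next four lemmas concern one phase that starts at a point $\bar\xi$ with $\bar\xi_i\in\operatorname{int}K_i$ for all $i$.

**Lemma 4** *Step 2 computes $O(\Gamma^{6\nu})$ charts for each element. Afterwards, every $z\in\operatorname{int}K$ with $w(z)\le\Gamma$ is covered.*

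*Proof.* Each chart point $z$ is $\bar\xi$ or has distance at most $\eta$ from an active chart. Hence $\vartheta(z)\le3\Gamma^{5/2}$ and $\ell(z)\le3\Gamma^{7/2}$.

A new chart point is not covered by any earlier chart. By Remark 1, the local balls of radius $\eta/8$ about the chart points are therefore disjoint. By (8), each of them has volume at least

$$C^{-1}\eta^\nu e^{-\varphi(z)}\ge C^{-1}\eta^\nu\Gamma^{-5\nu/2}e^{-\varphi(\bar\xi)}.$$

By (10), all of them lie in the set $\{y:\|y-\bar\xi\|_{\bar\xi}\le C\Gamma^{7/2}\}$. This set has volume at most $C\Gamma^{7\nu/2}e^{-\varphi(\bar\xi)}$. Comparing the volumes bounds the number of charts.

Now consider

$$\mathcal R=\{z\in\operatorname{int}K:\ \vartheta(z)\le\Gamma^{5/2},\ \ell(z)\le\Gamma^{7/2}\}.$$

This set is convex and contains $\bar\xi$. If $w(z)\le\Gamma$, then $\vartheta\le\Gamma^{5/2}$ and $\ell^{1/3}\le\Gamma\vartheta^{1/15}\le\Gamma^{7/6}$, so $z\in\mathcal R$.

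The covered part of $\mathcal R$ is nonempty and open in $\mathcal R$. By Remark 2, any chart that covers a point of $\mathcal R$ is active. There are finitely many charts, so a limit of covered points of $\mathcal R$ has distance at most $\eta$ from an active chart. When Step 2 ends, such a limit is covered. The covered part is thus also closed in $\mathcal R$, and it equals $\mathcal R$ by connectedness. □

**Lemma 5** *Put $e_i=\nabla\psi_i(\xi_i)-\lambda_i$ and $w_i=w_i(\xi_i)$. Throughout the phase, $\xi_i\in\operatorname{int}K_i$ and*

$$|e_i|_{\xi_i}\le\tau\sqrt{w_i}+\frac{b_i}2,\qquad\sum_ib_i^2\le\frac{\tau^2}4,\qquad\sum_iY_i\lambda_i=\sum_iY_i\lambda_i^0-\theta v. \tag{13}$$

*Every step satisfies*

$$\sum_is_i^2\le\frac{9\tau^2}4,\qquad\|d_i\|_{\xi_i}\le\frac{Cs_i}{\sqrt{w_i}}\le C\tau. \tag{14}$$

*Proof.* Relations (13) hold initially by (12), since $\eta=\tau^2$. Assume that they hold before an iteration. The third one is preserved by Steps 6 and 7.

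The matrix $B$ is positive definite, because every variable occurs in an element. The Cauchy–Schwarz inequality gives

$$\Big\|\sum_iY_iu_i\Big\|_{B^{-1}}\le\Big(\sum_i\|u_i\|_{B_i^{-1}}^2\Big)^{1/2}\le\frac\tau2. \tag{15}$$

Hence $\sum_is_i^2=\|d\|_B^2\le(3\tau/2)^2$. This proves the second relation of (13) for the new values $b_i$. Together with (12) and Lemma 3, it also proves (14). In particular, the new point is interior.

Fix an element, and write $|\cdot|$ for $|\cdot|_\xi$. Put $\hat e=p-\lambda$, so that $u=t\hat e$ with $0\le t\le1$. By (12), $|\hat e-e|\le\tau\sqrt w/10$. Therefore

$$|e-u|\le(1-t)|e|+t\tau\sqrt w/10.$$

If $t=1$ or $|e|\le\tau\sqrt w$, the right side is at most $\tau\sqrt w$. Otherwise $\|\hat e\|_{B^{-1}}\le1.2|e|$, so that $t|e|\ge b/1.2$. In that case

$$|e-u|\le|e|-0.9\,t|e|\le|e|-\tfrac34b\le\tau\sqrt w .$$

Thus $|e-u|\le\tau\sqrt w$ in all cases.

Mark the new quantities by $+$, and put $\rho=\|d\|_\xi$. We have

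$$e^+=(e-u)+\big(\nabla\psi(\xi+d)-\nabla\psi(\xi)-Bd\big).$$

By Remark 2 and (12), the second term has norm at most $C(\rho+\eta)s\le C\tau s$. Passing to the norm and the weight at $\xi^+$ costs a factor $1+C\rho$. Since $\rho\sqrt w\le Cs$, we obtain

$$|e^+|_{\xi^+}\le\tau\sqrt{w^+}+C\tau s\le\tau\sqrt{w^+}+\frac s6 .$$

As $b^+=s/3$, this is the first relation of (13). □

We say that a point $\xi$ with $\xi_i\in\operatorname{int}K_i$ for all $i$ is *$(\beta,M)$-central* if

$$\beta c^T(\xi-z)+\frac1{120\nu}\sum_i\|z_i-\xi_i\|_{\xi_i}\le M\quad\text{for all feasible }z. \tag{16}$$

Multiplying (16) by $2$ shows that a $(\beta/2,M)$-central point is $(\beta,2M)$-central. Suppose that $\xi$ is $(\beta,M)$-central and $\xi'$ is $(\beta,M')$-central. Adding the two inequalities gives

$$\sum_iS(\xi_i,\xi_i')\le120\nu(M+M'). \tag{17}$$

**Lemma 6** *There is a constant $M_0\ge4$, depending only on $r$, with the following property. Put $M=M_0m$. If a phase with parameter $\beta$ starts at a $(\beta/2,M)$-central point, then it ends after $O(\sqrt m)$ iterations at a $(\beta,M)$-central point.*

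*Proof.* Every iteration with $\alpha<1-\theta$ has $\alpha\|v\|_{B^{-1}}=\tau$. By (15), such an iteration satisfies $-\alpha v^Td\ge\tau^2/2$. Suppose that $N$ such iterations, with steps $\alpha_1,\dots,\alpha_N$, lead from $\bar\xi$ to $\xi'$. Since $\sum_k\alpha_k\le1$,

$$v^T(\bar\xi-\xi')\ge\frac{\tau^2}2\sum_{k=1}^N\frac1{\alpha_k}\ge\frac{\tau^2N^2}2. \tag{18}$$

The feasible set is bounded, so the phase ends. Let $\xi$ be its last point and $\xi'$ the preceding one. Put $W=\sum_iw_i(\xi_i)$, so that $W\ge m/2$.

At the end of the phase, $\theta=1$. Then (13) gives $\sum_iY_i\lambda_i=-\beta c$ and

$$\|e_i\|_{\xi_i}^*\le C\tau w_i\le\frac{w_i}{60\nu}.$$

For feasible $z$, Lemma 3(c) yields

$$\beta c^T(\xi-z)=\sum_i\lambda_i^T(z_i-\xi_i)\le\sum_iw_i\Big(1-\frac{\|z_i-\xi_i\|_{\xi_i}}{60\nu}\Big).$$

Since $w_i\ge1/2$, the point $\xi$ is $(\beta,W)$-central.

We next bound $W$. Let $z^*$ minimize $\beta c^Tz+\sum_i\varphi_i(z_i)$. This point is used only in the proof. By its optimality condition and (6), it is $(\beta,2\nu m)$-central. Inequality (17) gives

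$$\sum_iS(\bar\xi_i,z_i^*)\le CM,\qquad\sum_iS(z_i^*,\xi_i)\le CW.$$

Apply Lemma 3(a) twice, and then Hölder's inequality with exponents $5$, $5/2$, $5/2$. We obtain

$$W\le3\sum_i\big(1+S(\bar\xi_i,z_i^*)\big)^{2/5}\big(1+S(z_i^*,\xi_i)\big)^{2/5}\le Cm^{1/5}M^{2/5}W^{2/5}.$$

Hence $W\le C_1m^{1/3}M^{2/3}$, where $C_1$ does not depend on $M_0$. For $M_0=\max(4,C_1^3)$ we get $W\le M$, so $\xi$ is $(\beta,M)$-central.

It remains to bound the left side of (18). Centrality of $\bar\xi$ gives $\beta c^T(\bar\xi-\xi')\le2M$. Lemma 3(b) and (12) give $\|\lambda_i^0\|_{\bar\xi_i}^*\le C$. Using (10) and Remark 2, we find

$$\sum_i(\lambda_i^0)^T(\bar\xi_i-\xi_i')\le C\sum_i\ell_i(\xi_i')\le C\sum_i\ell_i(\xi_i)\le C\Big(m+\sum_i\|\xi_i-\bar\xi_i\|_{\bar\xi_i}\Big).$$

The last expression is at most $CM$, by (17) applied to $\bar\xi$ and $\xi$. Thus $N^2\le CM/\tau^2$. The phase has $N+1$ iterations. □

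**Lemma 7** *In a phase as in Lemma 6, Step 4 computes charts in only $O(\sqrt{m/\Gamma})$ iterations. It computes $O(m)$ charts in total.*

*Proof.* Number the iterates of the phase by superscripts. Suppose that Step 4 computes charts in iteration $k$. Let $k_0<k$ be the previous such iteration, or the first iteration of the phase if there is none. Choose an element whose point $z=\xi_i^k$ is uncovered. By Lemma 4, $w_i(z)>\Gamma$.

The anchor of this element has not changed since Step 4 of iteration $k_0$. The point $\xi_i^{k_0}$ has distance less than $\eta/2$ from it, while $z$ has distance at least $\eta$. Remark 1 gives $\|\xi_i^{k_0}-z\|_z\ge\eta/4$.

Let $j\ge k_0$ be the last index below $k$ with $\|\xi_i^j-z\|_z\ge\eta/4$. By (14), all the points $\xi_i^j,\dots,\xi_i^k$ lie within $C\tau$ of $z$ in the norm $\|\cdot\|_z$. By Remark 2, their weights are at least $\Gamma/2$. Applying (14) again shows that each step between them has length at most $C\tau/\sqrt\Gamma$ in this norm. Consequently,

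$$k-k_0\ge k-j\ge\frac{\eta\sqrt\Gamma}{C\tau}.$$

The first claim now follows from Lemma 6.

Between two successive anchors of an element, the sum of its step lengths $\|d_i\|_{\xi_i}$ is at least $\eta/4$. By (14), one iteration adds at most $C\tau\sqrt m$ to these sums over all elements together. There are $O(\sqrt m)$ iterations, which proves the second claim. □

**Theorem 1** *Let Assumption 1 hold, let $\Gamma\ge2$, and put $\Lambda=\log(2+m\Omega/\varepsilon)$. Algorithm 1 returns a point $x\in X$ with $P(x)\le\min_XP+\varepsilon$. It is deterministic and uses only function values. It needs*

$$O\big((\Gamma^{6\nu}+\sqrt{m/\Gamma})\Lambda\big)\ \text{sweeps},\qquad O(m\Gamma^{6\nu}\Lambda)\ \text{element evaluations},\qquad O(\sqrt m\,\Lambda)\ \text{iterations}.$$

*In particular, for $\Gamma=2m^{1/(12\nu+1)}$, the number of sweeps is*

$$O\big(m^{1/2-1/(24r+26)}\log(2+m\Omega/\varepsilon)\big).$$

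*All constants depend only on $r$.*

*Proof.* Let $\xi$ be the initial point, and put $\Pi_i=(X_i-x_i^0)\times[-\Omega,\Omega]$. Then

$$\xi_i+\Pi_i\subset K_i\subset\xi_i+3\Pi_i.$$

Adding (6) for the two points $\xi_i\pm h$ shows that $\|h\|_{\xi_i}\le4\nu$ for $h\in\Pi_i$. Conversely, the local unit ball lies in $3\Pi_i$. Hence a diagonal matrix determined by $\Pi_i$ can serve as $H$ in Lemma 2.

For feasible $z$, we have $\|z_i-\xi_i\|_{\xi_i}\le12\nu$ and $c^T(\xi-z)\le3m\Omega$. The initial point is therefore $(1/\Omega,4m)$-central.

Every later chart is computed at a point within local distance $C\tau$ of an earlier chart point, by Step 2 or by (14). The matrix of that earlier chart serves as $H$. Thus every chart costs $O(1)$ evaluations, and charts of different elements can be computed in the same sweeps.

By Lemma 6 and induction, $\xi$ is $(\beta,M_0m)$-central whenever Step 1 is entered. The algorithm stops after $O(\Lambda)$ phases. At that time, (16) gives

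$$P(x)\le c^T\xi\le\min_XP+\frac{M_0m}\beta\le\min_XP+\varepsilon.$$

The three counts follow from Lemmas 4, 6 and 7. For the stated value of $\Gamma$, both $\Gamma^{6\nu}$ and $\sqrt{m/\Gamma}$ have order $m^{6\nu/(12\nu+1)}=m^\mu$. □

We turn to Algorithm 2. The symbol $\partial F$ denotes the Clarke subdifferential [1], and $x$ is *stationary* if $0\in\partial F(x)$.

**Assumption 2** Each $f_i$ is locally Lipschitz on $R^{n_i}$. An evaluation of $f_i$ returns its value, and at almost every point it also returns its gradient.

**Assumption 3** The function $F$ is bounded below by $\underline F$. For every $x$ with $F(x)\le F(x^1)$ and every $i$, the following holds on the box $Z_i^TX(x)$: the function $f_i(y)+\frac\sigma4\|y\|_{Q_i}^2$ is convex, and the function $h_i$ of (5) has oscillation at most $\Omega$.

**Remark 3** Gradients are requested only at random points having a density. Almost surely, all elements are differentiable there, and their gradients assemble to $\nabla F\in\partial F$. No sum rule for subdifferentials is needed.

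**Remark 4** Let $f_i=|c_i|$ with $c_i$ twice continuously differentiable, and let the level set $\{F\le F(x^1)\}$ be compact. Suppose that $\|\nabla^2c_i\|\le L_2$ on the boxes concerned, and that each variable occurs in at most $D$ elements. Then Assumption 3 holds for $\sigma\ge2DL_2$ and a sufficiently large $\Omega$.

The estimate in the next proof is that of [18], [4].

**Lemma 8** *Let Assumption 2 hold, and let $x^*$ be nonstationary. There are an open neighborhood $U$ of $x^*$ and numbers $a,\pi>0$ with the following property. Whenever $x^k\in U$, Step 1 of Algorithm 2 decreases $F$ by at least $a$ with conditional probability at least $\pi$.*

*Proof.* The map $\partial F$ is upper semicontinuous and has compact convex values [1]. Hence there are $L,\gamma>0$ and a ball about $x^*$ with two properties. The function $F$ is $L$-Lipschitz on the ball, and every convex combination of gradients taken in it has norm between $\gamma$ and $L$. Let $U$ be the concentric open ball of half the radius.

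Fix an integer $J$ such that $2\Delta/J$ is less than the radius of $U$ and

$$J\ge\frac{2(1+2L)}\gamma,\qquad J\ge\frac{32L^4}{\gamma^4}.$$

Condition on this value being drawn. Consider a null step, and let $g'$ be its new gradient. By the theorems of Rademacher and Fubini, and because the descent test has failed,

$$E\,[d^Tg']=E\,[F(x+\omega+d)-F(x+\omega)]\ge-\frac{(1+2L)\varrho}J.$$

Therefore $E\,[g^Tg']\le(1+2L)\|g\|/J\le\|g\|^2/2$.

The new aggregate $g^+$ is no longer than $g+s(g'-g)$, where $s=\|g\|^2/(8L^2)$. It follows that

$$E\|g^+\|^2\le\|g\|^2-s\|g\|^2+4L^2s^2\le\|g\|^2-\frac{\gamma^4}{16L^2}.$$

The expected number of null steps is thus at most $16L^4/\gamma^4\le J/2$. By Markov's inequality, all $J$ descent tests fail with probability at most $1/2$. We may take $a=\Delta/J^2$ and $\pi=2^{-J-1}$. □

**Theorem 2** *Let Assumption 2 hold, and let $\{x^k\}$ be generated by Algorithm 2.*

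*(a) For any $\sigma,\Delta,\Omega>0$, with probability one, every cluster point of $\{x^k\}$ is a stationary point of $F$.*

*(b) Let Assumption 3 hold as well, and let $0<\varepsilon\le\sigma\Delta$. Consider the first iteration $k$ in which Step 3 halves a value $\delta\le\varepsilon/(\sqrt2\sigma)$. There is a point $\hat x$ with*

$$\|x^{k+1}-\hat x\|\le\varepsilon/\sigma,\qquad\operatorname{dist}(0,\partial F(\hat x))\le\varepsilon.$$

*Moreover,*

$$k\le T:=\frac{32\sigma(F(x^1)-\underline F)}{\varepsilon^2}+\log_2\frac{4\sigma\Delta}\varepsilon,$$

*and the expected number of sweeps in the first $k$ iterations is*

$$O\Big(T\,m^{1/2-1/(24r+26)}\log\big(2+m\sigma\Omega/\varepsilon^2\big)\Big).$$

*If Step 1 is replaced by the assignment $x=x^k$, then (b) holds deterministically and only function values are used.*

*Proof.* (a) Every call of Algorithm 1 ends, and the values $F(x^k)$ do not increase. Cover the set of nonstationary points by countably many neighborhoods from Lemma 8. By the conditional Borel–Cantelli lemma, the following holds almost surely for all these neighborhoods at once: if one of them is visited infinitely often, then $F(x^k)\to-\infty$.

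If $\{x^k\}$ has a cluster point $x^*$, then $F(x^k)\ge F(x^*)$ for all $k$, by monotonicity and continuity. Thus $x^*$ lies in none of these neighborhoods, and it is stationary.

(b) Under Assumption 3, the functions (5) satisfy Assumption 1. No call of Algorithm 1 is abandoned, and $P$ is strongly convex on $X(x)$ with modulus $\sigma/2$. Let $\hat x$ be its minimizer on this box. If Step 3 halves $\delta$, then $P(x)=F(x)$, $P(y)\ge F(y)$ and Theorem 1 give

$$\frac\sigma4\|x-\hat x\|^2\le P(x)-P(\hat x)\le F(x)-F(y)+\frac{\sigma\delta^2}4<\frac{\sigma\delta^2}2.$$

Hence $\|x-\hat x\|<\sqrt2\,\delta<\Delta$. The point $\hat x$ is therefore interior to the box, and $\sigma(x-\hat x)\in\partial F(\hat x)$. Since $x^{k+1}=x$, this proves the first assertion.

Up to the iteration considered, we have $\delta\ge\varepsilon/(2\sqrt2\sigma)$. Every accepted proximal step then decreases $F$ by at least $\varepsilon^2/(32\sigma)$. The number of halvings, including the last one, is at most $\log_2(4\sigma\Delta/\varepsilon)$. Hence the iteration exists and $k\le T$.

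Each call of Algorithm 1 in these iterations has accuracy at least $\varepsilon^2/(32\sigma)$, and Theorem 1 bounds its cost. Step 1 costs $O(J)$ sweeps, and $E\,J=2$. This proves the bound on sweeps. The argument used no other property of Step 1 than that it does not increase $F$, which gives the last statement. □

## 4 Implementation details

The variable $t_i$ occurs in only one block of the matrix in Step 6 of Algorithm 1. It can be eliminated within that block. The remaining matrix has the form $\sum_iZ_i\tilde B_iZ_i^T$ with positive definite $\tilde B_i$, and so has the sparsity pattern of the partitioned methods in [7], [12]. One Choleski decomposition per iteration serves for both $\alpha$ and $d$. The blocks are obtained from charts instead of secant updates.

Suppose that the elements can be evaluated only at a common point $x$, and that each variable occurs in at most $D$ elements. Each element shares variables with at most $r(D-1)$ others. Greedy coloring splits the elements into at most $rD$ groups, each consisting of elements with disjoint variables. The requests of one group can be combined into a single point. For bounded $D$, the bounds on sweeps are therefore also bounds on evaluations at common points, provided that the element values are returned separately.

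The search for an uncovered point in Step 2 of Algorithm 1 involves only known quadratic inequalities in at most $r+1$ variables. It needs no evaluations. We assume exact real arithmetic, and we have not optimized the constants, which grow at least exponentially with $r$.

## 5 Comparison of evaluation counts

Table 1 compares the bounds for convex elements and fixed $r$, with $\Lambda$ as in Theorem 1.

| Method | Sweeps | Element evaluations |
|---|---|---|
| Cutting planes [16] | $\tilde O(n)$ | $\tilde O(nm)$ |
| Dong et al. [5] | $\tilde O(m)$ | $\tilde O(m)$ |
| Robust interior point method [6], see [5] | $\tilde O(\sqrt m)$ | $\tilde O(m)$ |
| Algorithm 1, $\Gamma=2$ | $O(\sqrt m\,\Lambda)$ | $O(m\Lambda)$ |
| Algorithm 1, $\Gamma=2m^{1/(12\nu+1)}$ | $O(m^\mu\Lambda)$ | $O(m^{1+\mu}\Lambda)$ |

Table 1: Evaluation counts at high accuracy

We draw the following conclusions.

- For every fixed $r$, fewer than $\sqrt m$ sweeps per digit of accuracy suffice, by a power of $m$. Theorem 2 transfers this gain to weakly convex elements.
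- The gain concerns sweeps. It is paid for by more individual element evaluations than in [5], and $\Gamma$ controls this exchange. The number of linear systems remains $O(\sqrt m\,\Lambda)$.
- For general locally Lipschitz elements, we prove almost sure global convergence but no rate.
- The results are worst-case bounds. We report no computational experiments, and we do not claim that the exponent $\mu$ is optimal.
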